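# The Price of Truthfulness for Automated Bidding in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers in automated bidding maximize the value of their impressions subject to a private budget and a private return on investment (ROI) target, while the values are public. The best known truthful auction for this model guarantees half of the first-best revenue. We determine the optimal guarantee in large markets, where each budget is small compared with the first-best revenue per item. It is the value $\alpha^*$ of a game with a single bidder, and $0.73<\alpha^*<0.74$. Deterministic truthful auctions with fractional allocations approach $\alpha^*$, and no distribution over truthful auctions exceeds it, even for one item. An explicit randomized auction, which rounds budgets to geometric ladders and then clears the market, achieves $0.73$. These results rely on irregular value grouping, which was previously seen as an obstacle to auction design. If the threshold ROI must be non-increasing in the budget, as it is in the known rank score and market-clearing auctions, the optimal guarantee drops to exactly $1-1/e$.

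## 1 Introduction

Online advertisers increasingly leave their bidding to the platform. An advertiser enters a budget and an ROI target, and the platform, which predicts the value of every impression, decides what she receives and pays. If the constraints were public, a linear program would give the largest possible revenue, called the *first best*. Since they are private, the platform must also make truthful reporting optimal. We ask how much revenue this requirement costs.

Xing et al. [2023] introduced this model and described every truthful auction by a *threshold ROI function* of the budget. They found that this function need not be monotone, so the groups of types that receive the same value can have irregular shapes. Unable to optimize over such shapes, they proposed rank score auctions with non-increasing thresholds and compared them with the first best experimentally. Liu et al. [2026] later proved that a market-clearing auction is truthful and earns half of the first best. Its threshold is also non-increasing. This leaves two questions: what is the best possible guarantee, and do the irregular auctions help to reach it?

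In this work, we answer both questions for large markets. A low unit price admits bidders with demanding ROI targets, but it also gives too many impressions to bidders who would have spent their budgets anyway. Irregular grouping separates the two effects. We offer a low unit price only at a sparse, random ladder of spending levels. A bidder whose budget lies between two levels receives the value of the lower level, and pays as much as her constraints allow. Her threshold ROI function is a sawtooth.

We scale money so that budgets are at most $1$. There are $n$ bidders and $m$ divisible items, and $\mathrm{OPT}$ is the first-best revenue. Our auctions are exactly truthful in every market, and market size matters only through an additive loss in revenue. Our contributions are the following.

- We identify the optimal ratio $\alpha^*$ and prove $0.73<\alpha^*<0.74$. For every $\varepsilon>0$, a distribution over truthful auctions earns $(\alpha^*-\varepsilon)\mathrm{OPT}-O_\varepsilon(m)$ in expectation. None can guarantee $(\alpha^*+\varepsilon)\mathrm{OPT}-o(n)$, even when $m=1$.
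- We give an explicit *ladder auction*. It is truthful for every draw of its random seed and earns at least $0.73\,\mathrm{OPT}-5m$ in expectation.
- We show that the seed can be removed. There is a deterministic truthful auction that earns $(\alpha^*-\varepsilon)\mathrm{OPT}-O_\varepsilon(m\log n)$ on every profile.
- We prove that irregular grouping is necessary. With non-increasing threshold ROI functions, the optimal large-market ratio is $1-1/e\approx0.632$.

## 2 Preliminaries

This section states the model of Xing et al. [2023] and rewrites its truthfulness conditions in terms of menus.

### 2.1 Auction Model

There are $n\ge2$ bidders and $m$ items. Bidder $i$ has a public value $v_{ij}>0$ for item $j$ and a private type $t_i=(B_i,R_i)$, with budget $B_i\in[0,1]$ and ROI target $R_i>0$. An auction assigns fractions $a_{ij}\ge0$ with $\sum_i a_{ij}\le1$, and payments $p_i$. The value of bidder $i$ is $x_i=\sum_jv_{ij}a_{ij}$. Her utility is $x_i$ if $p_i\le\min(B_i,x_i/R_i)$, and $-\infty$ otherwise.

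An auction is *truthful* if, whatever the others report, a true report satisfies the bidder's constraints and maximizes her utility. We call such an auction *deterministic*, although its fractions may be read as probabilities. A *seeded* auction is a distribution over truthful auctions, drawn independently of the reports. All rules are assumed measurable.

We write $\mathrm{Rev}$ for the total payment, in expectation over the seed. The benchmark is
$$\mathrm{OPT}=\max_a\sum_i\min(B_i,x_i/R_i),$$
which is also the optimal liquid welfare.

A family of auctions, one for each value matrix, *achieves ratio $\alpha$* if for each fixed $m$ it satisfies $\mathrm{Rev}\ge\alpha\,\mathrm{OPT}-o(n)$, uniformly over values and types. Our impossibility results hold for this weak requirement. Our auctions have much smaller additive losses.

### 2.2 Menus and Thresholds

A *contract* $(x,P)$ has value $x>0$, price $P>0$ and *rate* $x/P$. Type $(B,R)$ can *afford* it if $P\le B$ and $x/P\ge R$. A *menu* $M$ is a set of contracts. We write $x_M(B,R)$ for the largest affordable value, or $0$ if there is none. This maximum is attained in all menus that we use.

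**Lemma 2.1.** *Suppose each bidder faces a menu $M$ that does not depend on her report, receives $x=x_M(B,R)$, and pays $\min(B,x/R)$. If these values can always be supplied, the auction is truthful.*

Indeed, any report that selects $(x,P)$ is charged at least $P$. If the charge respects the true constraints, the true type can afford $(x,P)$, so the report gains nothing.

Conversely, in a truthful auction no type can afford another type's outcome of higher value. This remains true when each payment is raised to $\min(B,x/R)$ [Xing et al., 2023, Theorem 3.4], so we assume these payments throughout.

Fixing the seed and the other reports leaves a *one-bidder rule* $x(B,R)$. For $B>0$, its threshold ROI is
$$\operatorname{thr}(B)=\sup\{R:x(B,R)\ge BR\},\qquad\sup\varnothing=0.$$
We call an auction *regular* if all its threshold ROI functions are non-increasing.

## 3 Characterization of the Optimal Ratio

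### 3.1 A Game with One Bidder

We first reduce the design problem to one bidder. The appendix contains the proofs for this section and the next.

Suppose each unit of value costs the platform one unit of money, because it could be sold to someone else. Under a rule $x$, the platform's *margin* per unit of budget is
$$G_x(B,R)=\frac{\min(B,\,x(B,R)/R)-x(B,R)}{B}.$$
For a menu $M$ we write $G_M$. The first best exhausts the budget by supplying value $BR$, at cost $R$ per unit of budget. If the market is priced correctly, selling the supply recovers this cost, and the margin is earned in addition. This suggests that $G+R$ is the fraction of the first best that the auction retains.

**Definition 3.1.** A *tariff* is a menu that is closed in $(0,\infty)^2$ and has finitely many distinct rates, all at most $1$. For a finite nonempty set $T\subset(0,1]^2$ of types, let
$$\alpha(T)=\sup\ \min_{(B,R)\in T}\big(\mathbb E\,G_M(B,R)+R\big),$$
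where the supremum is over finitely supported lotteries on finite tariffs $M$. Define $\alpha^*=\inf_T\alpha(T)$.

Every tariff satisfies $0\le G_M\le1$, and $T=\{(1,1)\}$ shows that $\alpha^*\le1$.

**Theorem 3.2.** *No family of deterministic or seeded truthful auctions achieves a ratio above $\alpha^*$, even for one item.*

The proof turns the adversary's optimal strategy in this game into a market with i.i.d. bidders. The bound therefore holds even if the platform knows the type distribution. Explicit strategies for both players locate the constant.

**Theorem 3.3.** $0.73<\alpha^*<0.74$.

### 3.2 Structures of Good Tariffs

The simplest tariff is the *ray* $\{(\tau P,P):P>0\}$, which is a fixed unit price. Its margin is $1-\tau$ if $R\le\tau$, and $0$ otherwise. Drawing $\tau$ with density $1/(1-\tau)$ on $(0,1-1/e]$ gives
$$\mathbb E\,G_M(B,R)+R\ge1-1/e. \tag{1}$$
No regular auction improves on this.

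**Theorem 3.4.** *No family of regular truthful auctions, deterministic or seeded, achieves a ratio above $1-1/e$, even for one item.*

A *ladder* with rate $\tau$ and spacing $L>1$ keeps only a few points of the ray:
$$M=\{(\tau P,P):P=L^{z+U},\ z\in\mathbb Z\},\qquad U\text{ uniform on }[0,1].$$
It still admits every ROI target up to $\tau$. However, the value supplied per unit of budget is now log-uniform between $\tau/L$ and $\tau$. A bidder with a loose ROI target spends her whole budget and consumes much less.

We mix ladders as follows. Let
$$s_0=\tfrac3{40},\qquad s_1=\tfrac38,\qquad s_2=s_0+\tfrac3{10}e^{25/32}=0.73026\ldots,$$
$$w(u)=\begin{cases}15/32,&s_0\le u\le s_1,\\[2pt]\dfrac{u}{1-u}\ln\dfrac{s_2-s_0}{u-s_0},&s_1\le u\le s_2.\end{cases}$$
The *ladder lottery* draws $\tau\in[s_1,s_2]$ with density proportional to $-w'(\tau)\ln(\tau/s_0)$, and sets $L=\tau/s_0$. The spacing is thus between $5$ and $10$.

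**Lemma 3.5.** *The ladder lottery is well defined, and $\mathbb E\,G_M(B,R)+R\ge s_2$ for all $B,R>0$.*

## 4 Truthful Auction Design

In a market, the cost of value differs between bidders and depends on all reports, including a bidder's own. To handle this, we read the first coordinate of each contract as an amount of *credit*, to be spent in an internal first-price market.

A *spending rule* is a bounded, continuous, non-increasing function $D_i:(0,\infty)\to[0,\infty)$. Given spending rules and a reserve $r>0$, an *equilibrium* consists of multipliers $\beta_i>0$, prices $q_j=\max(r,\max_i\beta_iv_{ij})$, and an allocation with values $y_i$, such that:

1. bidder $i$ receives item $j$ only if $\beta_iv_{ij}=q_j$;
2. every item with $q_j>r$ is fully allocated;
3. $\beta_iy_i=D_i(\beta_i)$ for every $i$.

We normalize $\beta_i=\min_jq_j/v_{ij}$. This is automatic for winners, and raising a loser's multiplier to this level preserves the equilibrium. An equilibrium is found by a convex program (Lemma A.2).

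To break ties we fix a small $\eta>0$. Let $\phi$ equal $1$ on $[0,1]$, decrease linearly to $0$ on $[1,1+\eta]$, and vanish afterwards.

> **Algorithm 1: Tariff Auction**
>
> **Input:** reports $(B_i,R_i)$, a lottery on tariffs, and $r,\eta>0$.
>
> 1. Draw an independent tariff $M_i$ for each bidder.
> 2. Set $D_i(\beta)=\max\{\sigma\,\phi(\beta R_iP/\sigma):(\sigma,P)\in M_i,\ P\le B_i\}$, with $\max\varnothing=0$.
> 3. Compute an equilibrium, with values $y_i$.
> 4. Let $Y_i(\sigma)$ be the equilibrium value of bidder $i$ when $D_i$ is replaced by the constant $\sigma$.
> 5. Let $x_i$ be her largest affordable value in the menu $\{(Y_i(\sigma),P):(\sigma,P)\in M_i\}$.
> 6. Scale her bundle from Line 3 down to value $x_i$, and charge $\min(B_i,x_i/R_i)$.

Line 4 makes the menu independent of the bidder's own report. Line 3 reserves enough items for all the chosen contracts at once.

**Theorem 4.1.** *Algorithm 1 is well defined, feasible and truthful, in every market and for every draw of the tariffs.*

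For the revenue bound, let $k$ be the smaller of $m$ and the number of distinct value vectors $(v_{ij})_j$ up to scaling. Thus $k$ is small when there are few kinds of impressions, and also when there are many impressions but few categories of advertisers.

**Theorem 4.2.** *Let $r=1/m$, and let $\eta$ be sufficiently small in terms of $n$ and $m$. With the ladder lottery, Algorithm 1 satisfies*
$$\mathrm{Rev}\ge0.73\,\mathrm{OPT}-5k$$
*on every profile. With the ray lottery of (1), it is regular and satisfies $\mathrm{Rev}\ge(1-1/e)\mathrm{OPT}-5k$.*

Two facts drive the proof. With high probability, at most $k$ bidders are caught between two contracts. Also, removing a bidder lowers prices by a fraction no larger than her largest share of an item, and these shares add up to at most $k$. The same argument applies to near-optimal lotteries of Definition 3.1.

**Theorem 4.3.** *For every $\varepsilon\in(0,1/2)$ and every value matrix, there is a seeded truthful auction with finite menus such that, on every profile,*
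$$\mathrm{Rev}\ge(\alpha^*-\varepsilon)\mathrm{OPT}-O(m/\varepsilon^2).$$

Averaging over the seed does not in general preserve truthfulness, because a constraint violated under one seed may hold on average. We instead choose each bidder's seed as a function of the other bidders' reports. A discrepancy argument makes these choices balanced on all profiles simultaneously.

**Theorem 4.4.** *For every $\varepsilon\in(0,1/2)$ and every value matrix, there is a deterministic truthful auction such that, on every profile,*
$$\mathrm{Rev}\ge(\alpha^*-\varepsilon)\mathrm{OPT}-O\big(m\varepsilon^{-3}\log(n/\varepsilon)\big).$$

The hidden constants in both theorems are absolute. These are existence results, and the construction for Theorem 4.4 has exponential size.

**Corollary 4.5.** *The supremum of the achievable ratios is $\alpha^*$, for both deterministic and seeded truthful auctions. For seeded regular auctions it is $1-1/e$.*

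## 5 Performance Comparison

A large market does not by itself help the market-clearing auction. Take one item of value $V$, and two groups of $V$ bidders with unit budgets. The first group has ROI targets near $0$, and the second has targets equal to $1$. The market clears at unit price $1$ and earns $V$, while the first best is nearly $2V$.

| Class of auctions | Large-market ratio |
|---|---|
| Market clearing [Liu et al., 2026] | $1/2$ |
| Seeded regular auctions (optimum) | $1-1/e$ |
| Ladder auction | at least $0.73$ |
| All truthful auctions (optimum) | $\alpha^*<0.74$ |

The guarantee of the ladder auction is therefore more than $98\%$ of the best possible one.

## 6 Related Work

Aggarwal et al. [2019] formulated automated bidding with constraints and proved a factor $2$ bound for its equilibria. Balseiro et al. [2021; 2022] studied Bayesian optimal auctions for value maximizers with no budgets or public budgets. Xing et al. [2023] made both constraints private. The model, the maximum payment rule and the threshold ROI function are theirs.

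The closest result is the $1/2$ guarantee of Liu et al. [2026], which has no additive loss. It builds on first-price pacing equilibria [Conitzer et al., 2022], whose incentive properties were studied by Alimohammadi et al. [2023]. Afiouni and Kroer [2026] extend the $1/2$ bound for pacing to a wider class of pay-your-bid mechanisms. Our internal market adapts the convex program of this literature to general spending rules.

Lu et al. [2023] obtain a constant ratio with private additive values, assuming that each budget is at most $\mathrm{OPT}/(cm)$ for a large constant $c$. Our bounds for seeded auctions concern the same regime, with public values. For quasi-linear bidders with public budgets, Dobzinski and Paes Leme [2014] prove an upper bound of $3/4$ for liquid welfare.

Several of our tools have earlier sources. Goldberg and Hartline [2003] used randomly shifted geometric grids to make bidders agree on a revenue estimate. The density in (1) is familiar from the analysis of first-price auctions [Syrgkanis and Tardos, 2013]. Using the other reports in place of random bits is due to Aggarwal et al. [2011]; see also Ben-Zwi et al. [2015]. We combine that idea with the rounding method of Beck and Fiala [1981] to respect limited supply.

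## 7 Conclusion

We have shown that private budgets and ROI targets cost between $26\%$ and $27\%$ of the first-best revenue in the worst large market, and we have characterized the exact fraction by a one-bidder game. Reaching it requires irregular value grouping, and random ladders come close. We do not know a closed form for $\alpha^*$. The optimal ratio in small markets, where no additive loss is allowed, also remains open.

## References

- S. Afiouni and C. Kroer. Pacing equilibria in abstract mechanisms. arXiv:2609.27285, 2026.
- G. Aggarwal, A. Badanidiyuru and A. Mehta. Autobidding with constraints. *WINE*, 2019.
- G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan. Derandomization of auctions. *Games and Economic Behavior* 72(1), 2011.
- Y. Alimohammadi, A. Mehta and A. Perlroth. Incentive compatibility in the auto-bidding world. *EC*, 2023.
- S. Balseiro, Y. Deng, J. Mao, V. Mirrokni and S. Zuo. The landscape of auto-bidding auctions: value versus utility maximization. *EC*, 2021.
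- S. Balseiro, Y. Deng, J. Mao, V. Mirrokni and S. Zuo. Optimal mechanisms for value maximizers with budget constraints via target clipping. *EC*, 2022.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.
- O. Ben-Zwi, I. Newman and G. Wolfovitz. Hats, auctions and derandomization. *Random Structures and Algorithms* 46(3), 2015.
- V. Conitzer et al. Pacing equilibrium in first price auction markets. *Management Science* 68(12), 2022.
- S. Dobzinski and R. Paes Leme. Efficiency guarantees in auctions with budgets. *ICALP*, 2014.
- A. Goldberg and J. Hartline. Competitiveness via consensus. *SODA*, 2003.
- X. Liu, W. Shen and Z. Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.
- P. Lu, C. Xu and R. Zhang. Auction design for value maximizers with budget and return-on-spend constraints. arXiv:2307.04302, 2023.
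- V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.
- Y. Xing, Z. Zhang, Z. Zheng, C. Yu, J. Xu, F. Wu and G. Chen. Truthful auctions for automated bidding in online advertising. *IJCAI*, 2023. arXiv:2301.13020.

## A Detailed Proofs for Results

The proof of Theorem 3.3 uses Lemma 3.5 and Theorem 4.3. Neither of them depends on Theorem 3.3.

### A.1 Proof of Theorem 3.2

All three impossibility results use the following lemma.

**Lemma A.1.** *Let $\mu$ be a probability measure on a compact subset of $(0,1]^2$. Suppose every one-bidder rule $x$ of a family of auctions satisfies $\int(G_x+R)\,d\mu\le\gamma$. Then the family achieves no ratio above $\gamma$, even for one item.*

*Proof.* Draw $n$ types independently from $C\,d\mu/B$, where $C>0$ is the normalizing constant. Give the item value $V=Cn\int R\,d\mu$ for every bidder. Conditioning on the seed and the other types gives
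$$\mathbb E[p_i-x_i]\le C\Big(\gamma-\int R\,d\mu\Big).$$
Since $\sum_ix_i\le V$, the expected revenue is at most $Cn\gamma$.

By the law of large numbers, $\sum_iB_i=(1+o(1))Cn$ and $\sum_iB_iR_i=(1+o(1))V$. Dividing the item in proportion to $B_iR_i$ shows that $\mathbb E\,\mathrm{OPT}\ge(1-o(1))Cn$. ∎

Fix a finite $T$. By the minimax theorem, some distribution $\mu$ on $T$ satisfies $\int(G_M+R)\,d\mu\le\alpha(T)$ for every finite tariff $M$.

Given a truthful rule $x$, let $M$ consist of those outcomes $(x,p)$ of types in $T$ for which $0<x\le p$. A type whose outcome is retained has the same value under $M$, by truthfulness. Every other type in $T$ has $G_x\le0\le G_M$. Hence $G_x\le G_M$ on $T$, and Lemma A.1 applies with $\gamma=\alpha(T)$. Take the infimum over $T$. ∎

### A.2 Proof of Theorem 3.3

*Lower bound.* On a finite $T$, a ladder can be replaced by the finitely many contracts that these types choose. The mean of a bounded random vector is a finite convex combination of its values. Lemma 3.5 therefore gives $\alpha(T)\ge s_2>0.73$.

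*Upper bound.* By Theorem 4.3, auctions with finite menus achieve every ratio below $\alpha^*$. It thus suffices to apply Lemma A.1 to all finite menus with some $\gamma<0.74$.

Put $c=0.4$, $d=0.74$, and
$$f(s)=\int_0^1\frac{du}{1-\max(su,c)}=\frac1s\Big(\frac23+\ln\frac{0.6}{1-s}\Big),\qquad c\le s\le d.$$
The integral form shows that $f$ is increasing and convex, and that $\kappa:=1/f(d)\ge1-d$. Let $F$ be the distribution function that equals $\kappa$ on $[0,c)$ and $\kappa f$ on $[c,d]$. It has an atom of mass $\kappa$ at $0$ and an atom of mass $\kappa c/(1-c)$ at $c$.

Under $\mu$, let $\ln B$ be uniform on $[-H,0]$. Independently, draw $R$ from $F$ and move the atom at $0$ to a small $\delta>0$.

Fix a finite menu $M$. Let $g(B)$ be the largest value with price at most $B$, or $0$ if there is none, and put $s=s(B)=g(B)/B$. If $R\le s$, the margin is $1-s$. At the two atoms,
$$G_M(B,\delta)\le1-s+\delta,\qquad G_M(B,c)\le\min(1,s/c)-s.$$

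Now let $R\in(c,d)$ with $R>s(B)$, and suppose the bidder receives $x>0$. She pays $\pi=x/R<B$, and her contract has price at most $\pi$. Any contract of higher value and price at most $\pi$ would also be affordable. Hence $g(\pi)=x$ and $s(\pi)=R$. Her margin is $(1-R)\pi/B$.

Let $\nu(R)$ count the solutions of $s(\pi)=R$ in $[e^{-H},1]$. Each solution contributes at most $(1-R)\int_\pi^\infty\pi\,dB/B^2=1-R$ to $\int G_M\,dB/B$. Payments below $e^{-H}$ contribute at most $1$ in total. Therefore
$$\int_{e^{-H}}^1G_M(B,R)\frac{dB}B\le\int_{e^{-H}}^1(1-s)\mathbf 1[R\le s]\frac{dB}B+(1-R)\nu(R)+1.$$
On each step of $g$ we have $|ds|=s\,dB/B$. Changing variables on each step gives
$$\int_c^d(1-R)\nu(R)F'(R)\,dR=\int_{e^{-H}}^1(1-s)\,sF'(s)\,\mathbf 1[c<s<d]\,\frac{dB}B.$$
Together these bounds give $\int G_M\,d\mu\le\sup_s\Psi(s)+\delta+1/H$, where
$$\Psi(s)=\begin{cases}\kappa(1-s)+\frac{\kappa c}{1-c}\big(\frac sc-s\big)=\kappa,&s<c,\\(1-s)\big(F(s)+sF'(s)\big)=\kappa,&c\le s<d,\\1-s\le\kappa,&s\ge d.\end{cases}$$
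Also $\int R\,d\mu\le\delta+d-\kappa c-\kappa\int_c^df$. We may therefore take
$$\gamma=d+\kappa\Big(0.6-\int_c^df\Big)+2\delta+1/H.$$
By convexity, the midpoint rule is a lower bound:
$$\int_c^df\ge0.17\,\big(f(0.485)+f(0.655)\big)>0.17\,(1.68+1.86)>0.6.$$
Thus $\gamma<0.74$ for small $\delta$ and large $H$. ∎

### A.3 Proof of Theorem 3.4

Define $\mu$ as in Appendix A.2, but with $F(u)=1/(e(1-u))$ on $[0,1-1/e]$. Then $\int R\,d\mu\le1-2/e+\delta$. Fix a regular rule, and write $s=\operatorname{thr}(B)$.

*Types with $R\le s$.* If $R<s$, the type can afford the outcomes of all types $(B,R')$ with $R'\ge R$. By the definition of $s$, her value is at least $Bs$. Type $(B,s)$ can afford that outcome too. The margin of these types is therefore at most $1-s$. For each $B$, they contribute at most $\max(1-s,0)F(s)\le1/e$.

*Types with $R>s$.* Such a type pays $\pi=x/R<B$. If $\pi>0$, type $(\pi,R)$ can afford her outcome, so $\operatorname{thr}(\pi)\ge R$. Let $B_R=\sup\{B':\operatorname{thr}(B')\ge R\}$. Regularity gives $\pi\le B_R\le B$. The margin is at most $B_R/B$, and its integral against $dB/B$ over $B\ge B_R$ is at most $1$. These types contribute at most $1/H$.

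Lemma A.1 now applies with $\gamma=1-1/e+\delta+1/H$. Let $\delta\to0$ and $H\to\infty$. ∎

### A.4 Proof of Lemma 3.5

Write $\Lambda(u)=\ln\frac{s_2-s_0}{u-s_0}$. Since $\Lambda(s_1)=25/32$, the function $w$ is continuous. On $[s_1,s_2]$,
$$(1-u)^2w'(u)=\Lambda(u)-\frac{u(1-u)}{u-s_0}.$$
The right side vanishes at $s_1$ and has derivative $(1-u)(2s_0-u)/(u-s_0)^2<0$. So $w'\le0$, and the lottery is well defined.

*The normalizing constant.* Integration by parts shows that it equals
$$Z=\frac{15}{32}\ln5+\int_{s_1}^{s_2}\frac{\Lambda(u)}{1-u}\,du.$$
Put $z=u-s_1$ and $b=s_2-s_1=0.355260\ldots$. The geometric series with remainder gives
$$\frac1{1-u}\le1.6+2.56z+4.1z^2+15.2z^3.$$
The moments $I_j=\int_0^bz^j\Lambda(s_1+z)\,dz$ equal $J_{j+1}/(j+1)$, where $J_j=\int_0^bz^j/(0.3+z)\,dz$. From $J_0=25/32$ and $J_j=b^j/j-0.3J_{j-1}$ we get
$$0.1208<I_0<0.1209,\quad I_1<0.0135,\quad I_2<0.0023,\quad I_3<0.0005.$$
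Hence $Z<0.7545+0.2451<1$. It therefore suffices to prove the bound for $\Gamma(R)=Z\,\mathbb E\,G_M(B,R)$.

*The margin.* Given $\tau\ge R$, the ratio $x_M/B$ has density $1/(u\ln(\tau/s_0))$ on $[s_0,\tau]$. For $R\in[s_0,s_2]$, exchanging the order of integration gives
$$\Gamma(R)=\int_R^{s_2}(1-u)w(u)\frac{du}u+w(R)\frac{(1-R)(R-s_0)}R.$$
We consider four ranges.

- For $R\ge s_2$, the claim holds because $\Gamma\ge0$.
- For $R\in[s_1,s_2]$, we have $\Gamma(R)=\int_R^{s_2}\Lambda+(R-s_0)\Lambda(R)=s_2-R$.
- For $R\le s_0$, we have $\Gamma(R)=\Gamma(s_0)=\frac{15}{32}(\ln5-0.3)+I_0>0.734>s_2$.
- On $[s_0,s_1]$, the derivative of $\Gamma(R)+R$ is $(R-\frac3{32})(R-\frac38)/R^2$. The function first increases and then decreases, so its minimum is at an endpoint. Both endpoints are covered above. ∎

### A.5 Proof of Theorem 4.1

**Lemma A.2.** *An equilibrium exists. If two equilibria have the same spending rules for all bidders other than $i$, then $(\beta_i-\beta_i')(y_i-y_i')\ge0$.*

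*Proof.* Let $Q(\beta)=\sum_j\max(r,\max_i\beta_iv_{ij})$. This is the maximum, over allocations, of $\sum_i\beta_iy_i$ plus $r$ times the unsold quantity. Its subgradients are exactly the value vectors of the allocations that satisfy conditions 1 and 2. Consider the convex function
$$Q(\beta)-\sum_i\int_1^{\beta_i}D_i(u)\frac{du}u.$$
Raising $\beta_i$ up to $\min_jr/v_{ij}$ does not increase it. Above these lower bounds it is coercive, because the $D_i$ are bounded. So it has a minimizer, and the first-order condition is condition 3.

Subgradients are monotone, so $\sum_l(\beta_l-\beta_l')(y_l-y_l')\ge0$. Each term with $l\ne i$ is at most $0$, because $D_l(\beta)/\beta$ is non-increasing. ∎

The function $D_i$ in Line 2 is a maximum of finitely many continuous non-increasing functions, one for each rate. It is at most $B_i$, so it is a spending rule.

Apply Lemma A.2 to two constant rules $0<\sigma\le\sigma'$ for bidder $i$. Since $\beta_iy_i=\sigma$ and $\beta_i'y_i'=\sigma'$, we get $y_i\le y_i'$ and $\beta_i\le\beta_i'$. Thus $Y_i$ is well defined, and both $Y_i(\sigma)$ and $\sigma/Y_i(\sigma)$ are non-decreasing. It follows that $Y_i$ is continuous, so the maximum in Line 5 is attained.

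For feasibility, suppose bidder $i$ chooses $(x_i,P)$ with $x_i=Y_i(\sigma)$. Her multiplier in the equilibrium defining $Y_i(\sigma)$ is $\beta'=\sigma/x_i$. Affordability gives $P\le B_i$ and $\beta'R_iP\le\sigma$, so $D_i(\beta')\ge\sigma$. If $y_i<x_i$, Lemma A.2 gives $\beta_i\le\beta'$. Then $y_i=D_i(\beta_i)/\beta_i\ge\sigma/\beta'=x_i$, a contradiction.

Hence Line 6 is feasible. Truthfulness follows from Lemma 2.1. ∎

### A.6 Proof of Theorem 4.2

We first bound one bidder's effect on prices.

**Lemma A.3.** *Suppose equilibria $(\beta,q,a)$ and $(\beta',q',a')$ have the same spending rules for all bidders other than $i$. Let $h_i=\max_ja_{ij}$. Then $q_j'\ge(1-h_i)q_j$ for all $j$.*

*Proof.* Let $\theta=\max_jq_j/q_j'$, attained on the set $J$. We may assume $\theta>1$, so the items of $J$ are fully allocated in $a$. Let $S$ be the set of bidders other than $i$ who receive part of $J$ in $a$.

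Each $l\in S$ has $\beta_l\ge\theta\beta_l'$. Any item $j$ that she receives in $a'$ therefore satisfies $q_j\ge\beta_lv_{lj}\ge\theta q_j'$, and so belongs to $J$. Consequently,
$$(1-h_i)\sum_{j\in J}q_j\le\sum_{l\in S}D_l(\beta_l)\le\sum_{l\in S}D_l(\beta_l')\le\sum_{j\in J}q_j'=\frac1\theta\sum_{j\in J}q_j.\qquad∎$$

We now derive a revenue bound for any lottery. Bidders with zero budget can be ignored. In the equilibrium of Line 3, put $\sigma_i=D_i(\beta_i)$ and $\rho_i=\beta_iR_i$. Define $\rho_i^0$ in the same way from an equilibrium in which $D_i$ is replaced by $0$. Then $\rho_i^0$ is independent of $M_i$. Applying Lemma A.3 in both directions gives
$$(1-h_i)\rho_i\le\rho_i^0\le\rho_i. \tag{2}$$

Call bidder $i$ *marginal* if $\sigma_i\ne x_{M_i}(B_i,\rho_i)$. In that case $\sigma_i>0$, and $\rho_i\in(\tau,(1+\eta)\tau)$ for some rate $\tau$ of $M_i$. Let $N$ be the number of marginal bidders. Call $i$ *shifted* if she is not marginal and $x_{M_i}(B_i,\rho_i)\ne x_{M_i}(B_i,\rho_i^0)$. Let $\ell_i\le B_i$ be her payment in a fixed first-best solution.

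**Lemma A.4.** *For every draw of the tariffs,*
$$\sum_ip_i\ge\sum_i\ell_i\big(G_{M_i}(B_i,\rho_i^0)+\rho_i^0-\mathbf 1[i\text{ shifted}]\big)-\sum_ih_i-2N-mr.$$

*Proof.* The first best gives bidder $i$ value at least $\ell_iR_i$, and $q_j\ge\beta_iv_{ij}$. Hence
$$\sum_i\sigma_i\ge\sum_jq_j-mr\ge\sum_i\ell_i\rho_i-mr\ge\sum_i\ell_i\rho_i^0-mr.$$
It remains to show that
$$p_i-\sigma_i\ge\ell_i\big(G_{M_i}(B_i,\rho_i^0)-\mathbf 1[i\text{ shifted}]\big)-h_i-2\cdot\mathbf 1[i\text{ marginal}]. \tag{3}$$
For a marginal bidder, the left side is at least $-1$ and the right side is at most $-1$.

Suppose $i$ is not marginal. If $\sigma_i>0$, her tariff contains $(\sigma_i,P)$ with $P\le\min(B_i,y_i/R_i)$. The equilibrium of Line 3 remains an equilibrium under the constant rule $\sigma_i$, so $Y_i(\sigma_i)=y_i$. Thus $x_i=y_i$, which also holds if $\sigma_i=0$. Therefore
$$p_i-\sigma_i=B_iG_{M_i}(B_i,\rho_i)\ge\ell_iG_{M_i}(B_i,\rho_i)\ge0.$$
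This proves (3) for a shifted bidder. Otherwise the chosen credit is the same at $\rho_i$ and $\rho_i^0$, and (2) gives $G_{M_i}(B_i,\rho_i)\ge G_{M_i}(B_i,\rho_i^0)-h_i$. ∎

We bound the error terms in turn.

*Shares.* Always $\sum_ih_i\le m$. Bidders with proportional value vectors have identical bids $\beta_iv_{ij}$. Redistributing their combined bundle in proportion to $\sigma_i$ gives an equilibrium with the same prices and values, in which their $h_i$ sum to at most $1$. So we may assume $\sum_ih_i\le k$.

*Marginal bidders.* If $N>k$, two marginal bidders $i,l$ share an item or have proportional values. In both cases $\beta_iv_{ij}=\beta_lv_{lj}$ for some $j$. The ratio of a rate of $M_i$ to a rate of $M_l$ is then within a factor $1+\eta$ of the fixed number $R_iv_{lj}/(R_lv_{ij})$.

For rays and ladders, the rates are independent and have densities. The probability of this event therefore tends to $0$ with $\eta$, uniformly in the fixed number. A union bound over $(i,l,j)$ gives $\Pr[N>k]\le1/(2n)$ for small $\eta$. Hence $\mathbb EN\le k+1/2$.

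*Shifted bidders.* There are none when each tariff has a single rate $\tau$. If a non-marginal bidder has $\sigma_i=0$, then $h_i=0$ and $\rho_i=\rho_i^0$. If she has $\sigma_i>0$, then $\rho_i^0\le\rho_i\le\tau$, and she chooses the same contract at both.

Take expectations in Lemma A.4, and use the independence of $\rho_i^0$ and $M_i$ with Lemma 3.5 or (1). The total additive loss is at most $k+(2k+1)+1\le5k$.

Finally, with a ray of rate $\tau$, the threshold is $Y_i(\tau B)/B$. It is non-increasing by Appendix A.5. ∎

### A.7 Proof of Theorem 4.3

Put $\lambda=1+\varepsilon$, and call the integer powers of $\lambda$ the *grid*. For a type $t$, let $\bar t$ be obtained by rounding the budget down and the ROI target up to the grid. A zero budget stays zero.

**Lemma A.5.** *Let $M$ be a finite menu. Obtain $\bar M$ by rounding each price up and each rate down to the grid, with the new value equal to their product. Then for every type $t$,*
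$$x_M(\bar t)/\lambda\le x_{\bar M}(t)\le\lambda\,x_M(\bar t).$$

*Proof.* Type $t$ can afford a rounded contract exactly when $\bar t$ can afford the original one. Rounding changes its value by a factor of at most $\lambda$. ∎

Let $B_0$ and $R_0$ be the largest grid points not exceeding $1/n$ and $\varepsilon$, respectively. Let $T$ be the set of grid types in $[B_0,1]\times[R_0,1]$. Take a lottery from Definition 3.1 that guarantees $\alpha^*-\varepsilon$ on $T$. Delete all contracts of rate below $R_0$, since no type in $T$ can afford them.

For $t\in[1/n,1]\times[R_0,1]$, we have $\bar t\in T$, and Lemma A.5 gives $G_{\bar M}(t)\ge G_M(\bar t)-3\varepsilon$. A type with $R<R_0$ chooses the same value as $(B,R_0)$ and pays at least as much. Types with $R>1$ need no margin. Hence
$$\mathbb E\,G_{\bar M}(B,R)+R\ge\alpha^*-O(\varepsilon)\qquad\text{for all }B\in[1/n,1],\ R>0. \tag{4}$$

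Now multiply all values in $\bar M$ by $\lambda^{-U}$, with an independent $U$ uniform on $[0,1]$. The new margin at $(B,R)$ is at least $G_{\bar M}(B,\lambda^UR)$, so (4) still holds. All rates now lie on a grid with a uniform random shift.

Run Algorithm 1 with this lottery. Because of the shift, the argument of Appendix A.6 again gives $\mathbb EN\le m+1/2$ for small $\eta$.

At most $m/\varepsilon^2$ bidders have $h_i>\varepsilon^2$. By (2), any other bidder can be shifted only if her tariff has a rate in $[\rho_i^0,\rho_i^0/(1-\varepsilon^2)]$. This has probability at most $-\ln(1-\varepsilon^2)/\ln\lambda=O(\varepsilon)$. Bidders with $B_i<1/n$ contribute at most $1$ to $\mathrm{OPT}$. For every $r>0$, Lemma A.4 therefore gives
$$\mathrm{Rev}\ge(\alpha^*-O(\varepsilon))\,\mathrm{OPT}-O(m/\varepsilon^2)-mr. \tag{5}$$
Take $r=1$ and rescale $\varepsilon$. ∎

### A.8 Proof of Theorem 4.4

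We use the following form of the argument of Beck and Fiala [1981].

**Lemma A.6.** *Let finitely many variables $z_{l,\omega}\ge0$ satisfy $\sum_\omega z_{l,\omega}=1$ for each $l$. Consider finitely many linear forms with non-negative coefficients, such that the coefficients of each variable sum to at most $\Delta$. Then the same equations have a $0/1$ solution that changes each form by at most $2\Delta$.*

*Proof.* Suppose $K>0$ variables are fractional. They occur in at most $K/2$ of the equations. Fewer than $K/2$ forms have total coefficient above $2\Delta$ on them. So some nonzero change of these variables preserves all those equations and forms. Move in this direction until another variable becomes integral, and repeat. A form can change only after its total coefficient on the fractional variables has fallen to at most $2\Delta$. ∎

Let $\mathcal A$ be the seeded auction of (5) for the reduced values $v_{ij}/\lambda^2$, with a reserve $r\ge1$ chosen below. Put $V_i=\sum_jv_{ij}/\lambda^2$. Since item prices are at least $1$, every contract offered to bidder $i$ has rate at most $V_i$.

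*Step 1: finitely many types.* Let $B_{\min}$ be a grid point below $1/n$ and below every contract price in the lottery. Let $R_i^{\min}$ be the largest grid point not exceeding $\varepsilon V_i/n$. Let $T_i$ consist of the grid types in $[B_{\min},1]\times[R_i^{\min},V_i]$ and one null type with zero budget.

Map a type $t_i$ to $\hat t_i\in T_i$ as follows. Round it to $\bar t_i$, and raise its ROI target to $R_i^{\min}$ if it is lower. If the result is outside $T_i$, replace it by the null type. Then
$$\mathrm{OPT}_{\text{reduced}}(\hat{\boldsymbol t})\ge(1-O(\varepsilon))\,\mathrm{OPT}(\boldsymbol t)-m-1. \tag{6}$$
To see this, we account for each change.

- Rounding the types and reducing the values lose at most a factor $\lambda^3$.
- After this, a bidder replaced by the null type contributes at most $1/n+\sum_ja_{ij}$.
- Raising the ROI targets loses at most an $\varepsilon$ fraction. A share $\varepsilon/n$ of every item exhausts the budget of any bidder with target $R_i^{\min}$.

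*Step 2: choosing the seeds.* For a profile $\hat{\boldsymbol t}\in\prod_iT_i$ and a seed $\omega$, write $a_{ij}(\hat{\boldsymbol t},\omega)$ and $p_i(\hat{\boldsymbol t},\omega)$ for the outcome of $\mathcal A$. There are finitely many profiles, so we can preserve the means of all these quantities with finitely many seeds.

Introduce variables $z_{(i,\hat{\boldsymbol t}_{-i}),\omega}$, initially equal to $\Pr[\omega]$. For each profile, consider the $m+1$ forms
$$r\sum_{i,\omega}z_{(i,\hat{\boldsymbol t}_{-i}),\omega}\,a_{ij}(\hat{\boldsymbol t},\omega)\quad(j\in[m]),\qquad\sum_{i,\omega}z_{(i,\hat{\boldsymbol t}_{-i}),\omega}\,p_i(\hat{\boldsymbol t},\omega).$$
Initially, the first $m$ are at most $r$, and the last is the expected revenue of $\mathcal A$.

In $\mathcal A$ we have $r\sum_ja_{ij}\le\sigma_i\le B_i$ and $p_i\le B_i$. A variable occurs only in the profiles that extend $\hat{\boldsymbol t}_{-i}$, so its coefficients sum to at most $2\sum_{(B,R)\in T_i}B$. The budgets form a geometric series with sum at most $\lambda/\varepsilon$, and there are $O(\varepsilon^{-1}\log(n/\varepsilon))$ ROI levels. So we may take $1\le\Delta=O(\varepsilon^{-2}\log(n/\varepsilon))$, independently of $r$. Set $r=2\Delta/\varepsilon$.

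Lemma A.6 now selects a seed $\omega_i=\omega_i(\hat{\boldsymbol t}_{-i})$ for each bidder and each profile of the others. On every profile,
$$\sum_ia_{ij}(\hat{\boldsymbol t},\omega_i)\le\lambda,\qquad\sum_ip_i(\hat{\boldsymbol t},\omega_i)\ge\mathrm{Rev}_{\mathcal A}(\hat{\boldsymbol t})-2\Delta. \tag{7}$$

*Step 3: the auction.* Take the menu that $\mathcal A$ offers to bidder $i$ under $\hat{\boldsymbol t}_{-i}$ and $\omega_i$. Delete the contracts of rate below $R_i^{\min}$. In the remaining menu, both $\bar t_i$ and $\hat t_i$ obtain the value $x$ that $\mathcal A$ gives her at $(\hat{\boldsymbol t},\omega_i)$. Round this menu as in Lemma A.5, and offer it to her. It does not depend on her report, and she chooses a value between $x/\lambda$ and $\lambda x$.

The bundle $(a_{ij}(\hat{\boldsymbol t},\omega_i)/\lambda)_j$ has true value $\lambda x$, so it can be scaled down to her choice. By (7), these bundles are jointly feasible. The auction is therefore truthful by Lemma 2.1.

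Unless $\hat t_i$ is null, her true constraints are no tighter than those of $\hat t_i$. In either case she pays at least $p_i(\hat{\boldsymbol t},\omega_i)/\lambda$. Combining (5), (6) and (7) gives
$$\mathrm{Rev}\ge(\alpha^*-O(\varepsilon))\,\mathrm{OPT}-O\big(m\varepsilon^{-3}\log(n/\varepsilon)\big).$$
Rescaling $\varepsilon$ completes the proof. ∎

Corollary 4.5 follows from Theorems 3.2 and 3.4 together with Theorems 4.2–4.4.
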